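\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\title{A Short Proof of the Full-conditional Divergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takabatake and Akaho bounded the full-conditional divergence from a data distribution to the model distribution of a firing process network by the average error of its nodes.
We prove this bound by dividing the stationarity equation by its left-hand side and applying $\log t\le t-1$.
The proof needs no information geometry, ergodicity or positivity.
We also show that the bound implies the weighted inequality of arithmetic and geometric means, which is the only estimate in the proof.
\end{abstract}

\section{INTRODUCTION}
Our aim is an elementary proof of the main theorem of Takabatake and Akaho (2012).
The theorem concerns \textit{firing process networks}, also known as general dependency networks (Heckerman et al., 2000).
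Each node $i$ learns its own conditional probability table $\theta_i$ from a data distribution $\pi$.
The model distribution $\pi'$ is the stationary distribution of a chain that repeatedly resamples a random node from its table.
Although the tables need not be compatible with any joint distribution, the theorem guarantees that the full conditionals of $\pi'$ fit $\pi$ at least as well, on average, as the tables do.

The original proof passes through divergences between joint distributions:
\begin{itemize}
\item It writes $\pi'$ as a mixture of m-projections $\pi'_i$, and compares $KL(\pi\|\pi')$ with the $KL(\pi\|\pi'_i)$ by convexity.
\item It splits each of these divergences by the Pythagorean theorem of information geometry.
\item It identifies a common marginal term and subtracts it. This requires the term to be finite, which can fail (Section \ref{sec:zeros}).
\end{itemize}
The bound is restated for an arbitrary distribution $\pi$ in Takabatake and Akaho (2021, 2026).
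Lin, Smith and Zhao (2026, proof of Theorem 3.2) obtain a companion inequality, with the arguments of $KL$ reversed, by the same pattern of convexity, two chain rules and cancellation.

We work at a single state instead.
There, stationarity says that the ratios of the tables to the full conditionals of $\pi'$ have mean one, so their logarithms have nonpositive mean.
Using concavity of the logarithm on the stationarity equation is the idea of Takabatake and Akaho.
Our simplification is to normalize the equation first, after which the projections, the decompositions and the subtraction are all unnecessary.
The proofs in the 2021 and 2026 papers are in appendices that we have not been able to consult.
Our comparison is therefore with the two arguments described above, and we cannot exclude that those appendices contain a similar shortcut.

Section 2 fixes the definitions, and Section 3 proves the bound.
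Section 4, which the proof does not use, discusses the slack and gives two examples.

\section{FIRING PROCESS NETWORK}
\subsection{MODEL DISTRIBUTION}
Let $X=(X_0,\dots,X_{n-1})$ take finitely many values, and let $X_{-i}$ be $X$ with $X_i$ omitted.
Node $i$ has an \textit{information source} $Y_i$, which may be any function of $X_{-i}$, and a table $\theta_i(X_i|Y_i)$.
One step of the \textit{random firing process} picks a node $i$ with probability $c(i)$ and redraws $X_i$ from $\theta_i(X_i|y_i)$.
Throughout, the index $i$ ranges over the nodes with $c(i)>0$.

A distribution $\pi'$ is stationary for this process if and only if, for every $x$,
\begin{equation}
\pi'(x)=\sum_i c(i)\,\pi'(x_{-i})\,\theta_i(x_i|y_i).
\label{eq:stat}
\end{equation}
In particular, the limiting distribution satisfies Eq.(\ref{eq:stat}) whenever it exists.
We use no other property of $\pi'$.

\subsection{DIVERGENCES}
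We write $\langle f\rangle_\pi$ for the sum of $\pi(x)f(x)$ over the states with $\pi(x)>0$, and put $\log(a/0)=+\infty$ for $a>0$.

The \textit{conditional part manifold} $E(\theta_i)$ consists of the distributions of the form $p(x)=p(x_{-i})\theta_i(x_i|y_i)$.
The error of node $i$ is
\begin{equation}
KL(\pi\|E(\theta_i)):=\min_{p\in E(\theta_i)}KL(\pi\|p)
=\left\langle\log\frac{\pi(X_i|X_{-i})}{\theta_i(X_i|Y_i)}\right\rangle_\pi .
\label{eq:node}
\end{equation}
Indeed, $KL(\pi\|p)$ is the last expression plus $KL(\pi(X_{-i})\|p(X_{-i}))$, which is nonnegative and vanishes for $p(X_{-i})=\pi(X_{-i})$.

The \textit{full-conditional divergence} is
\begin{equation}
FCD(\pi\|\pi')=\sum_i c(i)\left\langle\log\frac{\pi(X_i|X_{-i})}{\pi'(X_i|X_{-i})}\right\rangle_\pi .
\label{eq:fcd}
\end{equation}
Where $\pi'(x_{-i})=0$, the conditional $\pi'(X_i|x_{-i})$ is not determined by $\pi'$, and we take it to be $\theta_i(X_i|y_i)$.
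This convention plays no role if $\pi'(x)>0$ whenever $\pi(x)>0$.\footnote{One can also define $FCD$ as the weighted average of the divergences from $\pi$ to the manifolds $\{p\mid p(X_i|X_{-i})=\pi'(X_i|X_{-i})\}$, imposing no constraint where $\pi'(x_{-i})=0$. Dropping constraints can only decrease these divergences, so the bound below covers that definition too.}

\section{UPPER BOUND OF FCD}
\textbf{Theorem} (Takabatake and Akaho).
\textit{For any tables $\theta_i$, any firing probabilities $c(i)$, any stationary distribution $\pi'$ and any distribution $\pi$,}
\begin{equation}
FCD(\pi\|\pi')\le\sum_i c(i)\,KL(\pi\|E(\theta_i)).
\label{eq:bound}
\end{equation}

\noindent\textbf{Proof.}
We may assume that the right-hand side is finite, so that $\theta_i(x_i|y_i)>0$ whenever $\pi(x)>0$.
At every such $x$,
\begin{equation}
\sum_i c(i)\,t_i(x)=1,\qquad\text{where}\quad
t_i(x)=\frac{\theta_i(x_i|y_i)}{\pi'(x_i|x_{-i})}.
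\label{eq:mean}
\end{equation}
If $\pi'(x)>0$, this is Eq.(\ref{eq:stat}) divided by $\pi'(x)$.
If $\pi'(x)=0$, then Eq.(\ref{eq:stat}) forces every $\pi'(x_{-i})$ to vanish, so every $t_i(x)$ is $1$.
Now Eqs.(\ref{eq:node}), (\ref{eq:fcd}) and $\log t\le t-1$ give
\begin{align*}
FCD(\pi\|\pi')-\sum_i c(i)\,KL(\pi\|E(\theta_i))
&=\Big\langle\sum_i c(i)\log t_i\Big\rangle_\pi\\
&\le\Big\langle\sum_i c(i)(t_i-1)\Big\rangle_\pi=0.
\end{align*}
\begin{flushright}
(End of Proof)
\end{flushright}

\section{SLACK AND EXAMPLES}
\subsection{MEANING OF THE SLACK}
By Eq.(\ref{eq:mean}), $c_x(i)=c(i)t_i(x)$ is a distribution on the nodes.
When $\pi'(x)>0$, Bayes' rule identifies it as the posterior distribution of the node that fired last, given that the stationary process is now at $x$.
When the right-hand side of Eq.(\ref{eq:bound}) is finite, the first line of the final display above reads
\begin{equation}
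\sum_i c(i)\,KL(\pi\|E(\theta_i))=FCD(\pi\|\pi')+\big\langle KL(c\|c_X)\big\rangle_\pi .
\end{equation}
Thus the slack measures what the current state reveals about the last firing.
It vanishes if and only if $\pi'(x_i|x_{-i})=\theta_i(x_i|y_i)$ for every $i$ and every $x$ with $\pi(x)>0$.
For positive $\pi'$, the slack is the Jensen gap denoted by $J$ in Takabatake and Akaho (2012).

\subsection{A MODEL DISTRIBUTION WITH ZEROS}\label{sec:zeros}
The case $\pi'(x)=0$ in the proof does occur for learned tables.
Place four binary nodes on a cycle, let $Y_i$ be the two neighbors of $X_i$, and let $c$ be uniform.
Let $\pi$ be uniform on
\[
\{0000,\ 0111,\ 1011,\ 1101,\ 1110\}.
\]
The learning rule $\theta_i(X_i|Y_i)=\pi(X_i|Y_i)$ gives $\theta_i(1|y_i)=0$, $1$ or $1/2$ when zero, one or two neighbors equal $1$, respectively.

The state $0000$ is absorbing.
It can be reached from every state, because the moves
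\[
1111\to0111\to0101\to0001\to0000,\qquad 0011\to0111
\]
have positive probability and cover all states up to rotation.
Hence the chain meets the convergence assumptions of Takabatake and Akaho (2012, Appendix), and $\pi'$ is the point mass at $0000$.

Here $KL(\pi\|\pi')$ and the marginal term subtracted in the original proof are both infinite, whereas both sides of Eq.(\ref{eq:bound}) equal $\frac25\log2$.
The undetermined conditionals cannot be filled in arbitrarily: making them uniform would raise the left-hand side to $\frac45\log2$.

\subsection{THE BOUND IMPLIES THE INEQUALITY OF MEANS}
Eq.(\ref{eq:mean}) is the only restriction that stationarity places on positive ratios at a given state.
Let all $c(i)$ be positive, and let $s_0,\dots,s_{n-1}$ be any positive numbers with $\sum_i c(i)s_i=1$.
Choose an integer $m>\max_i s_i$, let each $X_i$ range over $\{0,\dots,m-1\}$, and put $Y_i=X_{-i}$ and
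\begin{equation}
\theta_i(x_i|x_{-i})=
\begin{cases}
s_i/m & \text{if }\sum_j x_j\equiv0\pmod m,\\
(m-s_i)/(m(m-1)) & \text{otherwise.}
\end{cases}
\end{equation}
These are positive tables, and $\sum_i c(i)\theta_i(x_i|x_{-i})=1/m$ at every $x$.
The uniform distribution $\pi'$ therefore satisfies Eq.(\ref{eq:stat}), and $t_i(0,\dots,0)=s_i$.
With $\pi$ the point mass at $(0,\dots,0)$, Eq.(\ref{eq:bound}) becomes $\log m\le\sum_i c(i)\log(m/s_i)$, that is,
\begin{equation}
\prod_i s_i^{c(i)}\le1=\sum_i c(i)s_i .
\end{equation}
By homogeneity, this is the general weighted inequality of arithmetic and geometric means.
So any proof of the theorem for arbitrary $\pi$ also proves the one estimate that we used.

\section{CONCLUSION}
The bound rests on two facts:
\begin{itemize}
\item At each state, the ratios $\theta_i(x_i|y_i)/\pi'(x_i|x_{-i})$ have arithmetic mean one.
\item Their geometric mean is therefore at most one.
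\end{itemize}
The data distribution enters only when the logarithm of this inequality is averaged over the states.
This is why the bound holds for every $\pi$, and why $\pi'$ need be neither unique nor positive.

\subsubsection*{References}
Heckerman,~D., Chickering,~D.~M., Meek,~C., Rounthwaite,~R. and Kadie,~C. (2000). Dependency Networks for Inference, Collaborative Filtering, and Data Visualization. Journal of Machine Learning Research 1, pp.49-75.

\medskip\noindent
Lin,~N., Smith,~A. and Zhao,~Y.~Q. (2026). Second-order Perturbation Bounds for Gibbs Samplers under Strong Spatial Mixing. arXiv:2609.13495.

\medskip\noindent
Takabatake,~K. and Akaho,~S. (2012). Constraint-free Graphical Model with Fast Learning Algorithm. arXiv preprint, June 2012.

\medskip\noindent
Takabatake,~K. and Akaho,~S. (2021). Reconsidering Dependency Networks from an Information Geometry Perspective. arXiv:2107.00871.

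\medskip\noindent
Takabatake,~K. and Akaho,~S. (2026). Reconsidering Dependency Networks from an Information Geometry Perspective. arXiv:2604.01117.

\end{document}
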